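# On the thermodynamic limit of the sum over Kikuchi states in the Edwards-Anderson model with random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the second-level, or one-step replica symmetry breaking, model whose states are the fixed points of plaquette Generalized Belief Propagation in the 2D Edwards-Anderson spin glass. Couplings and fields are independent centred Gaussians of positive variance. For every positive temperature and every Parisi parameter, we prove that the quenched generalized free energy has a non-random thermodynamic limit. Two ways of counting give the same limit. One is the exact sum over fixed points in a box, averaged over Gaussian boundary fields and reaction terms. The other counts the fixed points of the infinite lattice at a resolution which is refined after the volume diverges. The limit obeys a variational principle in which the Jacobian of the fixed point equations enters as a Fuglede-Kadison determinant. The complexity is strictly positive at every temperature. These results also hold for the stable fixed points alone, and for the Bethe approximation in every dimension $d\ge2$. For a box with free boundary we prove only the upper bound.

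## I. Introduction

Mean-field theory describes a glassy phase through the many solutions of a set of self-consistency equations. Each solution $k$ is read as a metastable state, with a free energy $F_k$ that we measure in units of temperature. One-step replica symmetry breaking (1RSB) treats these states as the configurations of a new system [1,2], with partition function
$$\Xi(y)=\sum_k e^{-yF_k}.\tag{1}$$
The Parisi parameter $y$ selects which states dominate. If $N^{-1}\log\Xi(y)$ tends to a limit $\varphi(y)$ for $N$ spins, then $-\varphi(y)/\beta y$ is the generalized free energy density and $\varphi(0)$ is the complexity.

On a lattice, short loops call for the Kikuchi approximation, whose stationary points are the fixed points of Generalized Belief Propagation (GBP) [3]. Rizzo *et al.* combined this approximation with replicas [4], and simulations connect its fixed points with long-lived states of the dynamics [5]. Del Ferraro, Wang, Zhou and Aurell [6] then asked whether the Kikuchi states of the 2D Edwards-Anderson (EA) model support a statistical mechanics of the form (1). They wrote $\Xi$ as an integral over messages and derived survey equations for it. To obtain a local model they dropped a Jacobian which couples the whole lattice, and left its analysis open.

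This programme presupposes that (1) has a thermodynamic limit. The usual proof cuts a box into blocks and notes that each cut bond changes $\log Z$ by a bounded amount. It fails for (1). Changing a bond can create or destroy solutions, and solutions in neighbouring blocks need not fit together.

In this paper we construct the limit, with the Jacobian included, when couplings and fields are Gaussian with positive variances. The variance of the fields may be arbitrarily small. We show that the exact sum in a box, averaged over boundary conditions, grows at the same rate as the sum over distinguishable fixed points of the infinite lattice. The second sum involves no boundary condition and no averaging. The common rate is given by a variational principle over translation-invariant random fixed points. The complexity of any such random fixed point equals its differential entropy, plus the log-determinant of the Kikuchi Hessian, minus the entropy of the disorder.

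The proof rests on three facts. A single patch of weak bonds bounds the couplings and fields of every fixed point away from the boundary, whatever the boundary condition. The Jacobian of a box is at most a product of block determinants, up to a surface term. Finally, no complexity is hidden in differences between solutions that vanish in the thermodynamic limit.

Section II fixes the model and Section III describes its GBP fixed points. Section IV states the theorems and proves convergence. Section V derives the variational principle and its consequences, and compares them with earlier work. Section VI discusses their meaning and their limits. Four appendices contain the remaining proofs.

## II. The Edwards-Anderson model

On $\mathbb Z^2$ the Hamiltonian is $\mathcal H=-\sum_{a=(ij)}J_a\sigma_i\sigma_j-\sum_ih_i\sigma_i$, with $\sigma_i=\pm1$. As in [6], edges are called rods. We refer to vertices and rods together as *elements*. With $\sigma_a=\sigma_i\sigma_j$, $\theta_a=\beta J_a$ and $\theta_i=\beta h_i$, we have $\beta\mathcal H=-\sum_v\theta_v\sigma_v$, summed over elements.

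**Standing assumption.** The inverse temperature satisfies $0<\beta<\infty$. The $J_a$ and $h_i$ are independent centred Gaussians, with one positive variance for the couplings and another for the fields.

We write $\mathbb P$ for the law of $\theta$ and $\rho_v$ for the density of $\theta_v$. The differential entropy of $\theta$ per vertex, that of one field and two couplings, is denoted $s_0$.

A box $\Lambda$ has $N=L^2$ vertices, with $L\ge4$, and limits are taken along the boxes $[0,L)^2$. We also write $\Lambda$ for the set of its elements, $\partial\Lambda$ for those on its perimeter, and $\Lambda^\circ$ for the others. Distances are in the sup norm. Constants $C,c>0$ may depend on $\beta$, $y$ and the variances, but not on the size of any box.

## III. Region graph representation and fixed points

### A. Fixed points in terms of beliefs

The regions $r$ are plaquettes $\alpha$, rods $a$ and vertices $i$. In a box, the counting numbers $c_r$ are $1$ for plaquettes, $-1$ for rods in $\Lambda^\circ$, $1$ for vertices in $\Lambda^\circ$, and $0$ on the perimeter. We identify a GBP fixed point with its beliefs, which removes the gauge freedom of the messages. A fixed point is then a stationary point of the Kikuchi functional with strictly positive beliefs [3].

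Let $x_v$ be the mean of $\sigma_v$ under the beliefs. A plaquette belief enters the functional only through its entropy and its rod marginals. At a stationary point it therefore has maximal entropy given $x$, and every belief has the form
$$b_r(\sigma)=Z_r^{-1}\exp\Big(\sum_{v\in r}k_{r,v}\sigma_v\Big).$$
The map from $k_r$ to the means $x_r$ is a diffeomorphism onto the interior of the polytope of possible means. The entropy $S_r(x_r)$ has gradient $-k_r$, and its Hessian is minus the inverse covariance matrix of $(\sigma_v)_{v\in r}$ [7, Sec. 3].

Let $D_\Lambda\subset[-1,1]^\Lambda$ be the open convex set on which every $x_r$ is interior. On it define
$$\Psi_\Lambda=-\sum_rc_rS_r,\qquad \hat\theta^\Lambda_v=\partial_v\Psi_\Lambda=\sum_{r\ni v}c_rk_{r,v},\qquad H_\Lambda=\nabla^2\Psi_\Lambda,\tag{2}$$
$$F_\Lambda=\Psi_\Lambda-x\cdot\nabla\Psi_\Lambda=-\sum_rc_r\log Z_r .$$
The fixed points, and the local minima among them, are those of $\Psi_\Lambda-\theta\cdot x$. For $v\in\Lambda^\circ$ the function $\hat\theta_v^\Lambda$ does not depend on $\Lambda$, and we drop the superscript.

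A *boundary condition* $\tau=(g,\kappa)$ assigns to each $v\in\partial\Lambda$ an effective field or coupling $g_v$ and a reaction coefficient $\kappa_v$. The free energy becomes
$$F^\tau(x)=\Psi_\Lambda(x)-\sum_{v\in\Lambda^\circ}\theta_vx_v-\sum_{v\in\partial\Lambda}\big(g_vx_v-\tfrac12\kappa_vx_v^2\big).$$
The reaction term lets an incoming message depend on the belief it acts on. The free boundary is $g=\theta$, $\kappa=0$. We extend $\kappa$ by zero to $\Lambda^\circ$ and also read it as a diagonal matrix.

On the infinite lattice, a fixed point is an $x$ with all $x_r$ interior and $\hat\theta(x)=\theta$. It is *stable* if the matrix $(\partial_u\hat\theta_v)$ is nonnegative on finitely supported vectors. Attach to a vertex $i$ the rods $a,a'$ and the plaquette $\alpha$ that have $i$ as lower left corner. The local free energy is
$$f_i=-\log Z_\alpha+\log Z_a+\log Z_{a'}-\log Z_i .$$

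### B. Bounds on the fixed points

The derivatives of $\Psi_\Lambda$ blow up at the boundary of $D_\Lambda$. We measure this by
$$A_v(x)=1+\max\{|k_{r,u}|:\ r\ni v,\ u\in r\}.$$

**Lemma 1.** *If $v\in r$, then $|\log Z_r|+|\nabla S_r|\le CA_v$ and $|\nabla^2S_r|\le e^{CA_v}$. For any two points $x,\tilde x$,*
$$|\nabla S_r(x)-\nabla S_r(\tilde x)-\nabla^2S_r(\tilde x)(x_r-\tilde x_r)|\le e^{C(A_v(x)+A_v(\tilde x))}|x_r-\tilde x_r|^2 .$$

Plaquette messages are not bounded by the neighbouring couplings, so $A_v$ needs a separate argument. Call a rod *weak* if its endpoints are interior and all seven rods $b$ containing one of them have $|\theta_b|\le1/10$. Let $\mathcal G$ be the event that $\Lambda$ contains a weak rod. By independence, $\mathbb P(\mathcal G^c)\le Ce^{-cN}$.

**Lemma 2.** *Let $\Lambda$ be a box or the whole lattice. On $\mathcal G$ there are functions $R_v(\theta_{\Lambda^\circ})$ with*
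$$1\le R_v\le C\Big(1+\sum_{u\in\Lambda^\circ}|\theta_u|\Big),\qquad \sup_{\Lambda,v}\mathbb E[e^{tR_v};\mathcal G]<\infty\quad\text{for all }t,$$
*such that every $x$ with $\hat\theta(x)=\theta$ on $\Lambda^\circ$ satisfies*
$$A_v(x)\le R_v+C\sum_{u\in\partial\Lambda,\ \mathrm{dist}(u,v)\le2}|\hat\theta^\Lambda_u(x)| .$$
*In a box, with or without $\mathcal G$, one has $A_v\le C(1+\sum_{u\in\Lambda}|\hat\theta^\Lambda_u|)$.*

We also need a supply of local minima.

**Lemma 3.** *There are a pattern $\theta^*$ on the window $[-9,9]^2$, with zero fields, and constants $\delta_*,m_*,t_*>0$ with the following property. Let $o_1,\dots,o_n$, $n\ge0$, be the centres of disjoint windows in $\Lambda^\circ$ on which $\theta$ is within $\delta_*$ of $\theta^*$. For every $\tau$ and every $s\in\{\pm1\}^n$, the function*
$$F^\tau(x)+t_*\sum_j(m_*-s_jx_{o_j})_+\tag{3}$$
*attains its infimum on $D_\Lambda$, and each minimizer has $s_jx_{o_j}>m_*$ for all $j$. In particular $F^\tau$ has at least $2^n$ local minima.*

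Lemmas 1 and 2 are proved in Appendix A, and Lemma 3 in Appendix B.

## IV. The second-level model and its thermodynamic limit

### A. Partition functions and main results

We treat two ensembles at once. In the *full* ensemble a state is any fixed point. In the *stable* ensemble a state is a local minimum of $F^\tau$ in a box, or a stable fixed point on the infinite lattice. Each ensemble has its own limit $\varphi$.

In a box we set
$$\Xi^\tau_\Lambda(y)=\sum_{\text{states }x}e^{-yF^\tau(x)},\qquad \Xi_\Lambda(y)=\mathbb E_\tau\,\Xi^\tau_\Lambda(y).$$
Here the $g_v$ have densities $\rho_v$, the $\kappa_v$ are standard Gaussians, and all are independent. This average plays the role of the incoming surveys of a second-level region in [6]. The disorder in $\Lambda^\circ$ is quenched.

On the infinite lattice, let $\xi^m_\Lambda(x)$ list the integers $\lfloor2^mx_v\rfloor$, where $v$ runs over the vertices of $\Lambda$ and their attached rods. We count once all states with the same list:
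$$\Xi^\infty_{\Lambda,m}(y)=\sum_\xi\ \sup\Big\{e^{-y\sum_{i\in\Lambda}f_i(x)}:\ x\text{ is a state},\ \xi^m_\Lambda(x)=\xi\Big\},$$
with $\sup\emptyset=0$.

Let $\mathcal M$ be the set of translation-invariant laws $\mu$ of $x$ under which $\theta=\hat\theta(x)$ has law $\mathbb P$ and $x$ is a state for this $\theta$. The free energy and the complexity of $\mu$ are
$$f(\mu)=\mathbb E_\mu f_0,\qquad \Sigma(\mu)=\lim_{m\to\infty}\lim_{L\to\infty}N^{-1}\,\mathsf S(\xi^m_\Lambda\mid\theta),$$
where $\mathsf S$ is Shannon entropy. Thus $\Sigma$ is the Kolmogorov-Sinai entropy of the state given the disorder. As usual, conditioning only on $\theta_\Lambda$ gives the same inner limit.

**Theorem 1.** *Under the standing assumption, for either ensemble and every $y\in\mathbb R$, there is a finite non-random $\varphi(y)$ with the following properties.*

*(a) $N^{-1}\log\Xi_\Lambda(y)\to\varphi(y)$ in $L^1(\mathbb P)$. Every box $B$ of side $\ell$ gives the bound*
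$$\varphi(y)\le\ell^{-2}\,\mathbb E\log\Xi_B(y)+C/\ell .\tag{4}$$
*For the free boundary, $\mathbb E\big(N^{-1}\log\Xi^{\rm free}_\Lambda(y)-\varphi(y)\big)_+\to0$.*

*(b) $\varphi(y)=\max_{\mu\in\mathcal M}\,[\Sigma(\mu)-yf(\mu)]$.*

*(c) Almost surely, $\lim_{m\to\infty}\lim_{L\to\infty}N^{-1}\log\Xi^\infty_{\Lambda,m}(y)=\varphi(y)$.*

The next result locates the Jacobian. Write $\mathsf h$ for differential entropy. A stationary field $T$ of finite variance has an entropy rate, and by subadditivity
$$\bar{\mathsf h}(T):=\lim_{L\to\infty}N^{-1}\mathsf h(T_\Lambda)\le\ell^{-2}\,\mathsf h(T_B)+C/\ell,\tag{5}$$
where $C$ depends only on the variance. For $\mu\in\mathcal M$ put $\bar{\mathsf h}(\mu)=\bar{\mathsf h}(x)$ and
$$\lambda_\eta(\mu)=\lim_{L\to\infty}N^{-1}\mathbb E_\mu\log|\det(H_\Lambda+\mathrm i\eta)|,\qquad\lambda(\mu)=\lim_{\eta\downarrow0}\lambda_\eta(\mu).$$
The first limit exists by Lemma 4 below, and the second by monotonicity. The number $\lambda(\mu)$ is the logarithm of the Fuglede-Kadison determinant [8] of the Hessian, per vertex.

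**Theorem 2.** *Under the standing assumption, $\bar{\mathsf h}(\mu)$ and $\lambda(\mu)$ are finite for every $\mu\in\mathcal M$, and*
$$\Sigma(\mu)=\bar{\mathsf h}(\mu)+\lambda(\mu)-s_0 .\tag{6}$$

**Theorem 3.** *Under the standing assumption, in either ensemble, $\varphi(0)>0$. The function $\varphi$ is convex and is not affine.*

Theorem 2 is proved in Appendix D, without using Theorem 1.

### B. Integral representation and factorization

A point $x$ is stationary for $F^\tau$ exactly when the map $x\mapsto\hat\theta^\Lambda(x)+\kappa x$ sends it to $(\theta_{\Lambda^\circ},g)$. At such a point $F^\tau=F_\Lambda-\frac12\sum_v\kappa_vx_v^2$. Define
$$w^\kappa_\Lambda(x)=\prod_{v\in\Lambda}\rho_v(\hat\theta^\Lambda_v+\kappa_vx_v)\;|\det(H_\Lambda+\kappa)|\;e^{-yF_\Lambda+\frac y2\sum_v\kappa_vx_v^2},$$
with an extra factor $\mathbf 1\{H_\Lambda+\kappa>0\}$ in the stable ensemble. Let $w_\Lambda=\mathbb E_\kappa w^\kappa_\Lambda$.

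By Sard's theorem, almost surely all stationary points are nondegenerate. The area formula then gives, for any function $u\ge0$ of the interior disorder,
$$\mathbb E[u(\theta)\,\Xi_\Lambda]=\int_{D_\Lambda}u(\hat\theta(x))\,w_\Lambda(x)\,dx.\tag{7}$$
The same identity relates $\Xi_\Lambda^{\rm free}$ to $w^0_\Lambda$.

We first dispose of the event $\mathcal G^c$. The last bound of Lemma 2 and the Gaussian tails give $w_\Lambda,w^0_\Lambda\le e^{CN^3}$, hence $\mathbb E\,\Xi_\Lambda\le e^{CN^3}$. Lemma 3 with $n=0$ and Jensen's inequality give
$$\log\Xi_\Lambda\ge-C\Big(N+\sum_{v\in\Lambda^\circ}|\theta_v|\Big).\tag{8}$$
So $\mathbb E(\log\Xi_\Lambda)^2\le CN^6$, and $\mathcal G^c$ contributes $o(1)$ to $\mathbb E|\log\Xi_\Lambda|$. The same holds for the free boundary. Moreover, by (7),
$$p_\Lambda(x)=w_\Lambda(x)\big/\Xi_\Lambda(\hat\theta(x))$$
is a probability density under which $\hat\theta_{\Lambda^\circ}(x)$ has law $\mathbb P$.

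Now partition the vertices of $\mathbb Z^2$ into a grid of $\ell\times\ell$ blocks. Keep the blocks $B\subset\Lambda$ at distance at least $3$ from $\partial\Lambda$. The *corridor* $\mathcal C=\Lambda\setminus\bigcup_BB^\circ$ satisfies $|\mathcal C|\le C(N/\ell+\ell L)$.

The difference $\Psi_\Lambda-\sum_B\Psi_B$ involves only regions all of whose elements lie in $\mathcal C$. By Lemma 1,
$$H_\Lambda=\bigoplus_BH_B+M,\qquad\sum_u|M_{vu}|\le e^{CA_v},\qquad\Big|F_\Lambda-\sum_BF_B\Big|\le C\sum_{v\in\mathcal C}A_v.\tag{9}$$
Here the direct sum is extended by zero, and $M$ is symmetric and supported on $\mathcal C\times\mathcal C$.

The determinant of $H_B$ may vanish when that of $H_\Lambda$ does not. The quantity that factorizes is instead
$$\Delta_B=|\det(H_B+\mathrm iP_{\partial B})|,$$
where $P_{\partial B}$ is the coordinate projection on the perimeter.

**Lemma 4.** *For all $x\in D_\Lambda$ and all $\kappa$,*
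$$|\det(H_\Lambda+\kappa)|\le\prod_{v\in\mathcal C}(e^{CA_v}+|\kappa_v|)\prod_B\Delta_B.\tag{10}$$
*For $\mu\in\mathcal M$, the limit $\lambda_\eta(\mu)$ exists for every $\eta>0$, and $N^{-1}\mathbb E_\mu\log\Delta_\Lambda\to\lambda(\mu)$ in $[-\infty,\infty)$.*

The proof is in Appendix C. We compare all weights with
$$W_B(x)=\prod_{v\in B^\circ}\rho_v(\hat\theta_v)\;\Delta_B\;e^{-yF_B}.$$

**Lemma 5.** *(i) Let $x$ be defined on the whole lattice, or on a box containing $B$ in its interior. In the stable ensemble assume that its Hessian, restricted to $B$, is nonnegative. Then*
$$w_B\ge\exp\Big(-\sum_{v\in\partial B}e^{CA_v}\Big)W_B.\tag{11}$$
*(ii) If $\hat\theta(x)\in\mathcal G$, then, with $R_v$ evaluated at $\hat\theta(x)$,*
$$w_\Lambda\le e^{C\sum_{v\in\mathcal C}R_v}\prod_BW_B,\qquad w_\Lambda\le e^{\mathcal R}\prod_Bw_B,\qquad\mathcal R=\sum_{v\in\mathcal C}e^{CR_v}.\tag{12}$$
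*Both bounds also hold for $w_\Lambda^0$.*

*Proof.* (i) The ambient Hessian restricted to $B$ differs from $H_B$ by a matrix supported on $\partial B\times\partial B$. Choose $K_v=e^{CA_v}$ to bound its absolute row sums and also $|\hat\theta^B_v|$. Restrict the integral defining $w_B$ to $\kappa_v\in[K_v,K_v+1]$.

In the stable ensemble, diagonal dominance gives $H_B+\kappa\ge0$ on this set. The indicator is therefore $1$ wherever the determinant is nonzero. The Gaussian densities of $\kappa_v$ and of $\hat\theta_v^B+\kappa_vx_v$, and the factor $e^{y\kappa_vx_v^2/2}$, are each at least $e^{-CK_v^2}$.

A complex affine function $q$ satisfies
$$|q(\mathrm i)|\le C(1+K)\int_K^{K+1}|q|,$$
since $|q(K)|+|q'|\le C\int_K^{K+1}|q|$. The function $\det(H_B+\kappa)$ is affine in each $\kappa_v$. Applying the inequality in one variable after another bounds $\Delta_B$ by $\prod_vC(1+K_v)$ times $\int|\det(H_B+\kappa)|\,d\kappa$. This proves (11).

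(ii) Put $g_v=\hat\theta_v^\Lambda+\kappa_vx_v$ on $\partial\Lambda$, and bound $\rho_v$ by a constant on $\mathcal C\cap\Lambda^\circ$. By (9), (10) and Lemma 2,
$$w^\kappa_\Lambda\le e^{C\sum_{\mathcal C}R_v}\prod_{v\in\partial\Lambda}\rho_v(g_v)e^{C|g_v|+C|\kappa_v|}\prod_BW_B .$$
The function $\rho_v(g)e^{C|g|}$ is bounded and $\mathbb Ee^{C|\kappa_v|}<\infty$. This gives the first bound. The second follows from (i), because $A_v\le R_v$ on the blocks. In the stable ensemble, $w_\Lambda(x)>0$ implies that the Hessian is positive on $\Lambda^\circ$, so (i) applies. ∎

### C. Convergence and self-averaging

We apply (7) with a test function that divides out the quenched block sums,
$$u=\mathbf 1_{\mathcal G}\,e^{-\mathcal R}\Big/\prod_B\Xi_B .$$
By (12), the integrand in (7) is at most a product of probability densities in disjoint sets of variables. Each remaining variable ranges over $[-1,1]$. Hence
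$$\mathbb E[u\,\Xi_\Lambda]\le\int_{D_\Lambda}\prod_Bp_B\,dx\le2^{|\mathcal C|}.$$
Using $(\log z)_+\le z$ and $\mathbb E[\mathcal R;\mathcal G]\le C|\mathcal C|$, we obtain
$$\mathbb E\Big(\log\Xi_\Lambda-\sum_B\log\Xi_B\Big)_+\le C(N/\ell+\ell L).\tag{13}$$

The variables $\log\Xi_B$ are independent, identically distributed and integrable. Put $\varphi_\ell=\ell^{-2}\mathbb E\log\Xi_B$. The law of large numbers turns (13) into
$$\limsup_{L\to\infty}\mathbb E\big(N^{-1}\log\Xi_\Lambda-\varphi_\ell\big)_+\le C/\ell .$$
In particular $\limsup_L\varphi_L\le\varphi_\ell+C/\ell$. So $\varphi_L$ converges to a limit $\varphi$ satisfying (4), and $\varphi$ is finite by (8).

Letting $\ell\to\infty$ gives $\mathbb E(N^{-1}\log\Xi_\Lambda-\varphi)_+\to0$. Since the means converge, the negative part also tends to zero in $L^1$. Inequality (13) holds as well with $\Xi^{\rm free}_\Lambda$ in place of $\Xi_\Lambda$. This proves Theorem 1(a).

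## V. The variational principle and its consequences

### A. From boxes to invariant measures

For $\mu\in\mathcal M$, Lemma 2 gives $A_v$ all exponential moments. Lemma 4 and Theorem 2 then yield
$$\lim_{L\to\infty}N^{-1}\big[\mathsf h(x_\Lambda)+\mathbb E_\mu\log W_\Lambda\big]=\bar{\mathsf h}(\mu)+\lambda(\mu)-s_0-yf(\mu)=\Sigma(\mu)-yf(\mu).\tag{14}$$
Gibbs' inequality states that $\mathsf h(x_\Lambda)\le-\mathbb E_\mu\log p_\Lambda$. Since $\hat\theta(x)$ has law $\mathbb P$, this and (11) give
$$\mathbb E\log\Xi_\Lambda\ge\mathsf h(x_\Lambda)+\mathbb E_\mu\log W_\Lambda-CL .$$
Therefore $\varphi(y)\ge\Sigma(\mu)-yf(\mu)$.

To construct a maximizer we adapt Misiurewicz's averaging argument [9]. Let $\mu_L$ be the law with density $p_\Lambda$, conditioned on $\mathcal G$. From $\log\Xi_\Lambda=\log w_\Lambda-\log p_\Lambda$ we get
$$\mathbb E[\log\Xi_\Lambda\mid\mathcal G]=\mathsf h(\mu_L)+\mathbb E_{\mu_L}\log w_\Lambda-\log\mathbb P(\mathcal G).$$

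Extend $x$ by zero outside $\Lambda$, and move a uniformly chosen vertex of $\Lambda$ to the origin. Along a subsequence these laws converge weakly to a translation-invariant $\mu$. By Lemma 2 each $x_r$ stays tight in the interior of its polytope, where $\hat\theta$ and the Hessian are continuous. Thus $\hat\theta(x)$ has law $\mathbb P$ under $\mu$, stability passes to the limit, and $\mu\in\mathcal M$.

Fix $\ell$. Apply the first bound in (12) and subadditivity of entropy to each of the $\ell^2$ shifts of the grid, and average. Let $\nu_L$ be the average, over all blocks that occur, of the law of $x_B$ under $\mu_L$. By concavity of entropy,
$$\varphi(y)\le\limsup_L\ \ell^{-2}\Big[\mathsf h(\nu_L)+\int\log W_B\,d\nu_L\Big]+C/\ell,$$
where $L$ runs along the subsequence.

The laws $\nu_L$ converge to the marginal of $\mu$. Entropy is upper semicontinuous on a bounded domain. The function $\log W_B$ is continuous from $D_B$ to $[-\infty,\infty)$, and its positive part is uniformly integrable by Lemmas 1 and 2. We may therefore replace $\nu_L$ by the marginal of $\mu$. Letting $\ell\to\infty$ and using (14) gives $\varphi(y)\le\Sigma(\mu)-yf(\mu)$. This proves Theorem 1(b).

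### B. States of the infinite lattice

Since $\mathcal M$ is not empty, states exist for almost every $\theta$. The process $\log\Xi^\infty_{\Lambda,m}$, defined in the same way for all rectangles, is stationary and subadditive under disjoint unions. By Lemma 2 its modulus is at most $C_m\sum_{i\in\Lambda}R_i$.

The ergodic theorem of Akcoglu and Krengel [10] states that such a process, divided by the volume, converges almost surely along the squares $[0,L)^2$. By ergodicity and uniform integrability, the limit is the constant
$$\varphi^{(m)}=\lim_LN^{-1}\mathbb E\log\Xi^\infty_{\Lambda,m}.$$
We identify it as in the relative variational principle [11].

For $\mu\in\mathcal M$, Gibbs' inequality at fixed $\theta$ gives
$$\mathbb E\log\Xi^\infty_{\Lambda,m}\ge\mathsf S(\xi^m_\Lambda\mid\theta)-yNf(\mu).$$
By Theorem 1(b), $\liminf_m\varphi^{(m)}\ge\varphi$.

Conversely, for each $\theta$ and each list $\xi$ that occurs, select measurably a state whose weight is at least half the supremum. Draw one of the selected states with probability proportional to its weight. For this random state,
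$$\mathbb E\log\Xi^\infty_{\Lambda,m}\le\mathsf S(\xi^m_\Lambda\mid\theta)-y\sum_{i\in\Lambda}\mathbb Ef_i+\log2 .$$
Average over translations as before, and take a limit point $\mu\in\mathcal M$. The free energy term converges by uniform integrability. By subadditivity and concavity, the entropy term divided by $N$ is at most $\ell^{-2}\mathsf S(\xi^m_B\mid\theta_B)+o(1)$, computed in the averaged law.

Theorem 2 and (5) show that $x_v$ has no atoms under $\mu$. Hence the joint law of $(\xi^m_B,\theta_B)$ converges. The conditional entropy is upper semicontinuous, because mutual information is lower semicontinuous. Letting $L$ and then $\ell$ diverge gives $\varphi^{(m)}\le\Sigma(\mu)-yf(\mu)\le\varphi$. This proves Theorem 1(c).

### C. Positive complexity

Fix a grid of disjoint windows in $\Lambda^\circ$. Each matches the pattern of Lemma 3 with the same positive probability, so the number $n$ of matches has $\mathbb En\ge cN$ for large $L$. Since $\Xi_\Lambda(0)\ge2^n$, we get $\varphi(0)>0$. Convexity is inherited from $\log\Xi_\Lambda(y)$.

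Let $\Phi_\theta(s)$ be the minimum of (3). It is the free energy of a local minimum of $F^\tau$. Let $\theta^0$ be obtained from $\theta$ by setting the $n$ central fields to zero, and choose $s_j=\operatorname{sign}\theta_{o_j}$. Using the minimizer for one disorder as a trial point for the other gives
$$\Phi_\theta(s)\le\Phi_{\theta^0}(s)-m_*\sum_j|\theta_{o_j}|,\qquad\Phi_{\theta^0}(-s)\le\Phi_\theta(-s)-m_*\sum_j|\theta_{o_j}| .$$
Given $\theta^0$, $\tau$ and the set of matches, $s$ is uniform. So $\Phi_{\theta^0}(-s)-\Phi_{\theta^0}(s)$ has mean zero, and $\Phi_\theta(-s)-\Phi_\theta(s)$ has mean at least $cN$.

By Jensen's inequality,
$$\log\Xi_\Lambda(y)+\log\Xi_\Lambda(-y)\ge y\,\mathbb E_\tau[\Phi_\theta(-s)-\Phi_\theta(s)].$$
Thus $\varphi(y)+\varphi(-y)\ge cy$ for all $y>0$, with $c$ independent of $y$. An affine function cannot satisfy this, which proves Theorem 3.

### D. The Bethe approximation in any dimension

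On $\mathbb Z^d$ take as regions the rods, with $c_a=1$, and the vertices, with $c_i=1-\deg i$. Let $\partial\Lambda$ consist of the surface vertices and the rods joining two of them. Now $N=L^d$, and $d$ rods are attached to each vertex. The quantities $f_i$ and $s_0$ change accordingly.

**Theorem 4.** *Under the standing assumption, Theorems 1–3 hold for the Bethe approximation on $\mathbb Z^d$ for every $d\ge2$, with $\ell^{-d}$ in place of $\ell^{-2}$ in (4).*

*Proof.* Beyond Lemma 1 and the decomposition (9), which are unchanged, the region graph entered only through Lemmas 2 and 3. Their Bethe versions are proved at the ends of Appendices A and B, with $\mathcal G$ the sure event. Surface terms are now $O(L^{d-1})$, and $|\mathcal C|\le C(N/\ell+\ell L^{d-1})$. The remaining arguments are the same. ∎

### E. Comparison with earlier work

References [4,6] derive approximate equations for the second-level model and do not address its existence. Newman and Stein [12] proved that short-range spin glasses have exponentially many configurations stable against flips of boundedly many spins. Those states are discrete and are defined by local inequalities, so no Jacobian arises.

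For continuous lattice landscapes, the Kac-Rice formula has given the *annealed* complexity of an elastic line [13] and of elastic manifolds with many components [14]. Quenched results such as Subag's [15] concern mean-field models. Watanabe [16] counts the complex Belief Propagation fixed points of a finite graph, which bounds the number of physical ones. We know of no earlier thermodynamic limit for the quenched number of Bethe or Kikuchi states of a lattice in dimension two or more.

Several ideas have precedents. Treating quenched disorder as a constraint on an annealed system goes back to Morita [17]. Formula (6) is a lattice analogue of the relation between Jacobian and folding entropy for a smooth map [18]. It also resembles the determinant formula for the entropy of linear $\mathbb Z^d$ systems [19]. Our Jacobian is written in beliefs, whereas that of [6] is written in messages. In the Bethe case the two are related by the formula of Watanabe and Fukumizu [20].

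## VI. Discussion

With Gaussian couplings and fields, the plaquette states of the 2D EA model define a statistical mechanics. It has a self-averaging free energy, a variational principle and equilibrium measures. We close with three comments.

The first concerns the determinant. It cannot be omitted from the exact theory, since it is one of the three terms of (6). But it is local up to surface terms. As a result, finite second-level regions give upper bounds (4) which converge to $\varphi$. We do not claim that the survey ansatz of [6] computes this limit.

The second concerns interpretation. Theorem 3 holds even at high temperature, where the Gibbs measure is known to be unique [21]. The states constructed in its proof come from rare bistable clusters, much like the local excitations of inherent structures discussed in [22]. A positive complexity and a nontrivial dependence on $y$, at a fixed level of the Kikuchi approximation, therefore do not imply many Gibbs states.

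The last concerns what is not proved. Identity (7) needs a density for every field and coupling, so Theorem 1 does not cover zero field or $\pm J$ couplings. At zero field with Gaussian couplings, Lemma 3 still gives exponentially many local minima. For the free boundary we have only an upper bound, since we cannot exclude that one particular boundary destroys most states. Finally, Lemma 2 uses that a rod lies in only two plaquettes, so the plaquette approximation in $d\ge3$ remains open.

## Appendix A: Bounds on beliefs and messages

*Proof of Lemma 1.* The first bound is immediate. Every probability $b_r(\sigma)$ is at least $e^{-16A_v}$ times the uniform one, and the $\sigma_u$ are orthonormal under the uniform law. The covariance matrix is therefore at least $e^{-16A_v}$ times the identity. This bounds $\nabla^2S_r$. Differentiating the inverse covariance bounds $\nabla^3S_r$ by $e^{CA_v}$.

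If $|x_r-\tilde x_r|\le e^{-CA_v(x)}$ with $C$ large, then $k_r$ changes by at most $1$ along the segment joining the two points, and Taylor's formula applies. Otherwise the last bound follows from the first two, after enlarging $C$. ∎

*Proof of Lemma 2.* Write $\theta$ for $\hat\theta^\Lambda(x)$. The two-body part of a plaquette-to-rod message is $U_{\alpha\to a}=k_{a,a}-k_{\alpha,a}$. By (2),
$$k_{\alpha,b}=\theta_b+U_{\alpha'\to b}\tag{A1}$$
if the rod $b$ is shared by $\alpha$ and $\alpha'$. On the perimeter, $k_{\alpha,b}=\theta_b$.

Sum out the two spins of $\alpha$ outside $a$. This produces a product $T$ of three positive $2\times2$ matrices, and
$$U_{\alpha\to a}=\tfrac14\log\frac{T_{++}T_{--}}{T_{+-}T_{-+}} .$$
Thus $\tanh|U_{\alpha\to a}|$ is the contraction coefficient of $T$ in Hilbert's projective metric [23]. This coefficient is submultiplicative and is unaffected by diagonal factors. Hence
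$$\tanh|U_{\alpha\to a}|\le\prod_{b\subset\alpha,\ b\ne a}\tanh|k_{\alpha,b}| .\tag{A2}$$

**Near a weak rod.** Let $e$ be weak. Let $K-\frac1{10}$ be the largest modulus of the fourteen messages into its seven rods. Each of the two plaquettes containing $e$ contains three of these rods. By (A1) and (A2), its messages into them have modulus at most
$$\operatorname{artanh}(\tanh^2K)=\tfrac12\log\cosh2K .$$
Any other of the fourteen messages can be traced back around an endpoint of $e$. It reaches one of these two plaquettes in at most two steps, each costing at most $\frac1{10}$. Therefore
$$K-\tfrac3{10}\le\tfrac12\log\cosh2K\le K-\tfrac12\log2+\tfrac12e^{-4K}.$$
Since $\log2-\frac35>e^{-4}$, this forces $K<1$.

**Propagation.** Given $a\subset\alpha$, choose an interior rod $b\ne a$ of $\alpha$, shared with $\alpha'$. Take a shortest path of plaquettes, from one containing $e$ to $\alpha'$, that does not cross $b$. Then cross $b$. The rods crossed, $b_1,\dots,b_n$, are distinct, and $n\le C(1+\mathrm{dist}(e,\alpha))$.

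The first plaquette contains one of the seven rods other than $b_1$. Its message into $b_1$ therefore has modulus below $1$. Iterating (A1) and (A2) along the path gives
$$|U_{\alpha\to a}|\le1+\sum_j|\theta_{b_j}| .$$
Without a weak rod, follow a straight path to the perimeter instead, which gives $|U_{\alpha\to a}|\le\sum_{u\in\Lambda}|\theta_u|$. In either case (A1) bounds all the couplings $k_{r,a}$.

**Fields.** Marginalizing $b_r$ to the spin $i$ shows that $|k_{r,i}-k_{i,i}|\le\sum_{a\in r,\,a\ni i}|k_{r,a}|$. Since $\sum_{r\ni i}c_r=1$, equation (2) gives
$$|k_{i,i}-\theta_i|\le\sum_{r\ni i}|k_{r,i}-k_{i,i}| .$$
This bounds all the fields.

**Moments.** Let $e$ be the weak rod nearest to $v$, with ties broken by a fixed rule. We may take $R_v=C(1+\sum_{u\in\mathcal T}|\theta_u|)$. Here $\mathcal T\subset\Lambda^\circ$ consists of the paths used near $v$ and the interior elements within distance $2$ of $v$. This set is determined by $v$ and $e$, and $|\mathcal T|\le C(1+\mathrm{dist}(v,e))$.

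The nearest weak rod is at distance $r$ or more with probability at most $Ce^{-cr^2}$. Summing over $e$ and using Cauchy-Schwarz,
$$\mathbb E[e^{tR_v};\mathcal G]\le C\sum_ee^{-c\,\mathrm{dist}(v,e)^2+C_t(1+\mathrm{dist}(v,e))},$$
which is bounded uniformly in $\Lambda$ and $v$. ∎

In the Bethe case $k_{a,a}=\theta_a$, so only the step on fields is needed. One takes for $\mathcal T$ the interior elements within distance $2$ of $v$.

## Appendix B: Construction of local minima

This appendix proves Lemma 3.

**The infimum is attained.** Minimize (3) over the compact set of all locally consistent beliefs, with $\Psi_\Lambda$ replaced by minus their Kikuchi entropy. It suffices to show that a minimizer $b$ is strictly positive. Its plaquette beliefs then have maximal entropy, and its means minimize (3) on $D_\Lambda$.

Suppose $b$ has a zero. For a spin configuration $\sigma$, call $r$ *forbidden* if $b_r(\sigma)=0$, and put $\chi(\sigma)=\sum_{r\text{ forbidden}}c_r$. Mix $b$ with the point mass at $\sigma$, with weight $t$. All terms other than the entropy are Lipschitz, so the functional changes by $\chi(\sigma)\,t\log t+O(t)$. It is enough to find $\sigma$ with $\chi(\sigma)\ge1$.

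A region containing a forbidden region is forbidden. Form the graph whose nodes are the forbidden plaquettes and whose edges are the forbidden interior rods. Then
$$\chi=\#\text{components}-\text{cycle rank}+\#\text{forbidden interior vertices}.$$
A cycle in this graph separates some vertices from the perimeter. By local consistency, an allowed spin value can be extended along any tree of rods so that no vertex or rod of the tree is forbidden. There are three cases.

1. Some value at a vertex $i$ has zero belief. Use it, and extend an allowed assignment along a spanning tree of the other vertices. The only possible cycle surrounds $i$, and it requires $i$ to be interior. So $\chi\ge1$.
2. All vertex beliefs are positive, but some pair on a rod has zero belief. Use this pair, cut the box along the perpendicular bisector of the rod, and extend along spanning trees of the two parts. There is no cycle, so $\chi\ge1$.
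3. Only plaquette beliefs have zeros. Any $\sigma$ with a forbidden plaquette has $\chi\ge1$.

**The pattern.** Let $\Gamma$ be the union of the perimeters of $[0,2]^2$ and $[-2,0]^2$. These are two loops of length $8$ meeting at the origin. Set $\theta^*_a=J_*$ on the rods of $\Gamma$, where $J_*>0$ and $\tanh^8J_*=\frac12$. Set $\theta^*=0$ elsewhere.

Suppose that $x$ solves $\hat\theta(x)=\theta^*$ inside $[-6,6]^2$, except that the field at the origin is $t$. We compute $t$ in terms of $z=\operatorname{artanh}x_0$.

Go once around a vertex outside $\Gamma$, using (A1) and (A2). For each of the eight messages into its rods this gives $\tanh|U|\le q\tanh|U|$ with $q<1$, so these messages vanish. Every rod outside $\Gamma$ has an endpoint outside $\Gamma$, and every plaquette contains two such rods. By (A2), all the messages $U$ in $[-4,4]^2$ vanish.

Each plaquette belief there is thus an Ising measure on a forest, and equals $\prod_ab_a/\prod_ib_i$. It follows that $k_{\alpha,i}=k_{a,i}+k_{b,i}-k_{i,i}$, where $a,b$ are the two rods of $\alpha$ at $i$. With $u_{a\to i}=k_{i,i}-k_{a,i}$, equation (2) and rod marginalization become the Belief Propagation equations
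$$k_{i,i}=\hat\theta_i+\sum_{a\ni i}u_{a\to i},\qquad\tanh u_{a\to i}=\tanh\theta^*_a\,\tanh k_{a,j}\quad\text{for }a=(ij).$$

Let $\psi(r)=\operatorname{artanh}(\frac12\tanh r)$. The two messages that reach the origin along one loop satisfy $u=\psi(z-u')$ and $u'=\psi(z-u)$. Since $|\psi'|\le\frac12$, the solution is unique, and $u=u'=u(z)$. Hence
$$t=z-4u(z).$$
The slope of $u$ at zero is $\frac13$. We can therefore fix $z_*>0$ with $z_*-4u(z_*)<0$. Put $m_*=\tanh z_*$ and $t_*=z_*+3$. Since $4|u|<3$, neither of the following can occur:
$$x_0=m_*\ \text{ and }\ t\ge0,\qquad\text{or}\qquad x_0\le m_*\ \text{ and }\ t=t_*.\tag{B1}$$

**Nearby patterns.** Suppose that for arbitrarily small $\delta_*$ some minimizer of (3) has $s_jx_{o_j}\le m_*$. By translation and spin flip we may take $o_j=0$ and $s_j=1$. The minimizer solves $\hat\theta(x)=\theta$ in the window, with an additional field $t\in[0,t_*]$ at the origin. Moreover $t=t_*$ if $x_0<m_*$.

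The window contains a weak rod. Lemma 2, applied to the window, bounds all parameters in $[-6,6]^2$ uniformly. A subsequential limit as $\delta_*\to0$ satisfies (B1), which is impossible.

So for small $\delta_*$ the penalty vanishes near every minimizer. Each minimizer is a local minimum of $F^\tau$, and different $s$ give different minima. ∎

In the Bethe case, a configuration with exactly one forbidden vertex $i$ has $\chi\ge\deg i-(\deg i-1)=1$. If all vertex beliefs are positive, any forbidden rod gives $\chi\ge1$. The same pattern is placed in a coordinate plane of the window $[-9,9]^d$, and the Belief Propagation equations hold from the start.

## Appendix C: Estimates of determinants

This appendix proves Lemma 4.

**The product bound.** Let $H'$ and $M'$ be real symmetric matrices, with $M'$ supported on $\mathcal C\times\mathcal C$. We claim that
$$|\det(H'+M')|\le|\det(H'+\mathrm iP_{\mathcal C})|\prod_{v\in\mathcal C}\Big(1+\sum_u(M'_{vu})^2\Big)^{1/2}.\tag{C1}$$
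By continuity we may assume that $H'$ restricted to the complement of $\mathcal C$ is invertible. Let $T$ be the Schur complement on $\mathcal C$. After a common factor is removed, the two determinants in (C1) are $\det(T+M')$ and $\det(T+\mathrm i)$.

Write $T+M'$ as the product of the rectangular matrices $(T,\ 1)$ and $(1,\ M')^{\mathsf T}$. The Cauchy-Binet formula and the Cauchy-Schwarz inequality give
$$\det(T+M')^2\le\det(1+T^2)\,\det(1+M'^2).$$
The first factor is $|\det(T+\mathrm i)|^2$. Hadamard's inequality bounds the second, which proves (C1).

Take $H'=\bigoplus_BH_B$ and $M'=M+\kappa$, with $M$ as in (9). Then $|\det(H'+\mathrm iP_{\mathcal C})|=\prod_B\Delta_B$, and (10) follows.

**Existence of $\lambda_\eta$.** The resolvent of a symmetric matrix at $-\mathrm i\eta$ has norm at most $1/\eta$. Removing $M$ from $H_\Lambda$ therefore changes $\log|\det(H_\Lambda+\mathrm i\eta)|$ by at most $\eta^{-1}\sum_{u,v}|M_{vu}|$. By (9) and Lemma 2, the normalized expectations for the sides $L$ and $\ell$ differ by at most $C_\eta(1/\ell+\ell/L)$. They thus converge.

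**The limit of $\log\Delta_\Lambda$.** The eigenvalues of $H_\Lambda+\mathrm iP_{\partial\Lambda}$ lie in the closed upper half-plane. Hence
$$\Delta_\Lambda\le|\det(H_\Lambda+\mathrm iP_{\partial\Lambda}+\mathrm i\eta)|\le(1+1/\eta)^{|\partial\Lambda|}\,|\det(H_\Lambda+\mathrm i\eta)| .$$
This gives $\limsup_LN^{-1}\mathbb E_\mu\log\Delta_\Lambda\le\lambda$.

For the reverse bound, apply (C1) to $H_\Lambda-t$ with $t$ real:
$$|\det(H_\Lambda-t)|\le\prod_{v\in\mathcal C}(e^{CA_v}+|t|)\prod_B|\det(H_B+\mathrm iP_{\partial B}-t)| .$$
Average the logarithm over a Cauchy variable $t$ of scale $\eta\le1$. For $\operatorname{Im}z\ge0$, Poisson's formula gives $\mathbb E_t\log|z-t|=\log|z+\mathrm i\eta|$. Taking expectations and letting $L\to\infty$, we find
$$\lambda_\eta\le\ell^{-2}\,\mathbb E_\mu\log|\det(H_B+\mathrm iP_{\partial B}+\mathrm i\eta)|+C/\ell,$$
with $C$ independent of $\eta$. Monotone convergence as $\eta\downarrow0$ gives $\lambda\le\ell^{-2}\mathbb E_\mu\log\Delta_B+C/\ell$. ∎

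## Appendix D: Complexity and the determinant

This appendix proves Theorem 2. We observe the state through weak Gaussian noise and linearize $\hat\theta$ at the scale of that noise.

Let $x$ have law $\mu\in\mathcal M$, and put $\theta=\hat\theta(x)$. Let $\zeta,\zeta',\zeta''$ be independent fields of independent standard Gaussians. Define
$$Y_\varepsilon=x+\varepsilon\zeta,\qquad\gamma_\varepsilon=\bar{\mathsf h}(\varepsilon\zeta),\qquad\Theta(\varepsilon,\delta)=\bar{\mathsf h}(\theta+\delta\zeta',Y_\varepsilon)-\bar{\mathsf h}(Y_\varepsilon).$$
Thus $\Theta(\varepsilon,\delta)$ is the entropy rate of $\theta+\delta\zeta'$ given $Y_\varepsilon$. It is finite for $\varepsilon>0$ and $\delta\ge0$.

Independent noise increases entropy, and by (5) entropy rates are upper semicontinuous under $L^2$ convergence. Therefore
$$\bar{\mathsf h}(Y_\varepsilon)\downarrow\bar{\mathsf h}(\mu)\ \text{ as }\varepsilon\downarrow0,\qquad\Theta(\varepsilon,\delta)\downarrow\Theta(\varepsilon,0)\ \text{ as }\delta\downarrow0 .$$
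With $\mathsf I$ denoting mutual information, the chain rule gives
$$0\le I_\varepsilon:=\lim_LN^{-1}\mathsf I(x_\Lambda;Y_{\varepsilon,\Lambda}\mid\theta_\Lambda)=\bar{\mathsf h}(Y_\varepsilon)-s_0+\Theta(\varepsilon,0)-\gamma_\varepsilon.\tag{D1}$$

### 1. Stability of smoothed entropies

Let $T,T'$ be square-integrable vectors in $\mathbb R^n$, jointly independent of the noise, with $\mathbb E|T-T'|^2=n\delta^2u^2$. Then
$$|\mathsf h(T+\delta\zeta')-\mathsf h(T'+\delta\zeta')|\le2nu.\tag{D2}$$

To see this, put $q=u/(1+u)$. The observation $T+\delta\zeta'$ can be simulated by adding the two observations
$$T'+\delta\sqrt{1-q}\,\zeta'\qquad\text{and}\qquad T-T'+\delta\sqrt q\,\zeta''.$$
The first carries information at most $\mathsf I(T';T'+\delta\zeta')-\frac n2\log(1-q)$. The second carries at most $\frac n2\log(1+u^2/q)$. By data processing,
$$\mathsf I(T;T+\delta\zeta')\le\mathsf I(T';T'+\delta\zeta')+2nu .$$
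Exchanging $T$ and $T'$ proves (D2). By Jensen's inequality it also holds for entropies conditioned on variables independent of the noise.

### 2. One scale

We show that for $0<\varepsilon<\frac12$ and $\eta>0$,
$$\Theta(\varepsilon,\varepsilon\eta)-\gamma_\varepsilon\le\lambda_{2\eta}+C\varepsilon/\eta,\tag{D3}$$
$$\Theta(\varepsilon,\varepsilon\eta)-\gamma_\varepsilon\ge\lambda_\eta-2(\lambda_{2\eta}-\lambda_\eta)-3[\bar{\mathsf h}(Y_\varepsilon)-\bar{\mathsf h}(Y_{\varepsilon^2})]-C\varepsilon/\eta.\tag{D4}$$

Work in a box with $n$ elements. Realize $Y=Y_\varepsilon$ in two stages,
$$Y'=x+\varepsilon^2\zeta'',\qquad Y=Y'+\sqrt{\varepsilon^2-\varepsilon^4}\,\zeta .$$
Draw $\tilde x$ from the conditional law of $x_\Lambda$ given $Y$, using fresh randomness. Then $(\tilde x,Y)$ has the law of $(x_\Lambda,Y)$. Hence $x_v-\tilde x_v=O(\varepsilon)$ in every $L^p$, and $\tilde H=H_\Lambda(\tilde x)$ has the law of $H_\Lambda(x)$. For all the other variables, conditioning on $Y$ is the same as conditioning on $\mathcal Y=(Y,\tilde x)$.

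Expand $\nabla\Psi_\Lambda(x)$ around $\tilde x$. This vector differs from $\theta_\Lambda$ only on $\partial\Lambda$. Lemmas 1 and 2 give
$$\theta_\Lambda=(\text{a function of }\mathcal Y)-\varepsilon\tilde H\zeta+r,\qquad\mathbb E|r|^2\le C(N\varepsilon^4+|\partial\Lambda|).$$

Set $\Omega=(\tilde H^2+\eta^2)^{-1/2}$ and
$$V_1=\Omega(\tilde H\zeta+\eta\zeta'),\qquad V_2=\Omega(\eta\zeta-\tilde H\zeta').$$
Use (D2) to remove $r$, and the symmetry of $\zeta'$ to change its sign. This gives
$$\mathsf h(\theta_\Lambda+\varepsilon\eta\zeta'\mid Y)=n\log\varepsilon+\mathbb E\log|\det(\tilde H+\mathrm i\eta)|+\mathsf h(V_1\mid\mathcal Y)+O(N\varepsilon/\eta)+o(N).\tag{D5}$$

Given $\mathcal Y$, the pair $(V_1,V_2)$ is an orthogonal transform of $(\zeta,\zeta')$. Thus
$$\mathsf h(V_1,V_2\mid\mathcal Y)=2\mathsf h(\zeta)-\mathcal I,\qquad\mathcal I=\mathsf I(\zeta;Y)=\mathsf h(Y)-\mathsf h(Y').$$
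The matrix $\Pi=\eta^2\Omega^2$ satisfies $0\le\Pi\le1$, and
$$\mathbb E|V_1|^2-n=n-\mathbb E|V_2|^2=\mathbb E\operatorname{tr}\Pi-\mathbb E\,\zeta^{\mathsf T}\Pi\zeta .$$
The Donsker-Varadhan inequality, applied conditionally on $\mathcal Y$, gives
$$\tfrac14\mathbb E\,\zeta^{\mathsf T}\Pi\zeta\le\mathcal I-\tfrac12\mathbb E\log\det(1-\Pi/2)\le\mathcal I+\tfrac12\mathbb E\operatorname{tr}\Pi .$$

Any vector $V$ satisfies $\mathsf h(V\mid\mathcal Y)\le\mathsf h(\zeta)+\frac12(\mathbb E|V|^2-n)$. Applied to $V_1$, this bounds $\mathsf h(V_1\mid\mathcal Y)$ from above. Applied to $V_2$ and combined with subadditivity, it gives a lower bound. The result is
$$-3\mathcal I-\mathbb E\operatorname{tr}\Pi\le\mathsf h(V_1\mid\mathcal Y)-\mathsf h(\zeta)\le\tfrac12\mathbb E\operatorname{tr}\Pi .$$
Finally,
$$\log|\det(\tilde H+2\mathrm i\eta)|-\log|\det(\tilde H+\mathrm i\eta)|=\tfrac12\operatorname{tr}\log(1+3\Pi)\ge\tfrac12\operatorname{tr}\Pi .$$
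Inserting these bounds in (D5) and letting $L\to\infty$ proves (D3) and (D4).

Since $\Theta(\varepsilon,0)\le\Theta(\varepsilon,\varepsilon\eta)$, equations (D1) and (D3) give
$$0\le\limsup_{\varepsilon\to0}I_\varepsilon\le\bar{\mathsf h}(\mu)+\lambda(\mu)-s_0.\tag{D6}$$
Both $\bar{\mathsf h}(\mu)$ and $\lambda(\mu)$ are bounded above. By (D6) they are finite.

### 3. Summing over scales

For the lower bound we must remove the noise $\zeta'$ at fixed $\varepsilon$. The linearization holds only for $\delta\gg\varepsilon^2$, so we remove the noise in stages.

For $\delta>\delta'$, the difference $\Theta(\varepsilon,\delta)-\Theta(\varepsilon,\delta')$ is the rate of mutual information between $\zeta''$ and the pair
$$\big(\theta+\delta'\zeta'+\sqrt{\delta^2-\delta'^2}\,\zeta'',\ Y_\varepsilon\big).$$
By data processing, it can only increase when $\varepsilon$ decreases.

Put $\varepsilon_0=\varepsilon$, $\varepsilon_{j+1}=\varepsilon_j^{6/5}$ and $\delta_j=\varepsilon_j^{5/4}$, so that $\delta_{j+1}=\varepsilon_j^{3/2}$. Then
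$$\Theta(\varepsilon,\delta_0)-\Theta(\varepsilon,0)\le\sum_{j\ge0}\big[\Theta(\varepsilon_j,\delta_j)-\Theta(\varepsilon_j,\delta_{j+1})\big].$$
Use (D3) with $\eta=\varepsilon_j^{1/4}$ and (D4) with $\eta=\varepsilon_j^{1/2}$. The $j$-th term is at most
$$3\big[\lambda_{2\varepsilon_j^{1/4}}-\lambda_{\varepsilon_j^{1/2}}\big]+3\big[\bar{\mathsf h}(Y_{\varepsilon_j})-\bar{\mathsf h}(Y_{\varepsilon_j^2})\big]+C\varepsilon_j^{1/2}.$$

The brackets are increments of increasing functions over the intervals $[\varepsilon_j^{1/2},2\varepsilon_j^{1/4}]$ and $[\varepsilon_j^2,\varepsilon_j]$. For small $\varepsilon$, each of these two families of intervals has bounded overlap. The sum is therefore at most
$$C\big[\lambda_{2\varepsilon^{1/4}}-\lambda(\mu)+\bar{\mathsf h}(Y_\varepsilon)-\bar{\mathsf h}(\mu)+\varepsilon^{1/2}\big].$$
This tends to zero with $\varepsilon$, because $\lambda(\mu)$ and $\bar{\mathsf h}(\mu)$ are finite.

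By (D3) and (D4), $\Theta(\varepsilon,\delta_0)-\gamma_\varepsilon\to\lambda(\mu)$. Hence $\Theta(\varepsilon,0)-\gamma_\varepsilon\to\lambda(\mu)$, and (D1) gives
$$\lim_{\varepsilon\to0}I_\varepsilon=\bar{\mathsf h}(\mu)+\lambda(\mu)-s_0 .$$

### 4. Identification with the complexity

Let $\xi_v=\lfloor2^mx_v\rfloor$ for $v\in\Lambda$. This list differs from $\xi^m_\Lambda$ only at the surface. The chain rule gives
$$\mathsf S(\xi\mid\theta_\Lambda)-\sum_v\mathsf S(\xi_v\mid Y_{\varepsilon,v})\le\mathsf I(x_\Lambda;Y_{\varepsilon,\Lambda}\mid\theta_\Lambda)\le\mathsf S(\xi\mid\theta_\Lambda)+\frac{n\,4^{-m}}{2\varepsilon^2}.$$
The last term bounds the information transmitted through the noise once $x$ is known to lie in a cell of side $2^{-m}$.

Divide by $N$ and let $L\to\infty$. The right inequality, with $m\to\infty$, gives $I_\varepsilon\le\Sigma(\mu)$. Since $\bar{\mathsf h}(\mu)$ is finite, $x_v$ has no atoms. Fano's inequality then shows that $\mathsf S(\xi_v\mid Y_{\varepsilon,v})\to0$ as $\varepsilon\to0$ at fixed $m$. The left inequality thus gives $\Sigma(\mu)\le\lim_\varepsilon I_\varepsilon$. This proves (6). ∎
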